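# Learning the Right Alignment with $f$-Divergences: Invariants and Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for domain-adversarial learning contain the ideal joint risk of the *learned* representation. Training can increase this term, and under label shift it must be large if the two domains are fully aligned. We prove that gradient descent on an $f$-divergence discrepancy keeps it small and finds the correct alignment. We consider a shared linear encoder on arbitrary frozen features, trained against a Lipschitz domain classifier. If the *initial* representation has small ideal joint risk and the target is connected to the source, polynomially many steps give small target error. The bound has no divergence term and no label-shift term, and the initial classifier may be wrong on most of the target. In the realizable case the target error becomes zero and stays zero, without class reweighting or early stopping. For the Pearson $\chi^2$ divergence, the output of the ideal joint hypothesis is then an exact invariant of training. Total variation and Wasserstein critics both fail.

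## 1 Introduction

A classifier is often trained on labeled data from one domain and deployed on another, where only unlabeled data are available. Domain-adversarial learning addresses this by training a representation on which an auxiliary classifier cannot tell the domains apart (Ganin et al., 2016).

On the theoretical side, the method rests on bounds of the form

$$\text{target risk}\ \le\ \text{source risk}+\text{discrepancy}+\lambda^*,$$

where $\lambda^*$ is the risk of the best joint hypothesis (Ben-David et al., 2010; Zhang et al., 2019). Acuna et al. (2021) extended these bounds to $f$-divergences. They derived the $f$-DAL algorithm, which uses a per-category domain classifier, and observed that it works best with Pearson $\chi^2$ and tolerates label shift better than its predecessor.

On the algorithmic side, a gap remains. Training minimizes the first two terms, but it also changes the representation and hence $\lambda^*$. An aligned representation can permute the classes. When class proportions differ, every fully aligned representation has large joint risk (Zhao et al., 2019; Wu et al., 2019; Johansson et al., 2019). Acuna et al. therefore assume that $\lambda^*$ is negligible. Wu et al. (2019, Section 3) pose the question of how to guarantee that the desired alignment is learned. They show that certain Lipschitz representations are correct on connected data, but not that training finds one.

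**Contributions.** We answer this question for encoders that are linear in their trained parameters, which includes kernel encoders.

- We show that gradient descent nearly preserves the ideal joint hypothesis and barely expands distances (Lemma 3). A Lipschitz $f$-divergence critic attracts nearby points, and the ideal hypothesis is nearly blind to differences between nearby points.
- We bound the target error of the trained classifier using only properties of the initial data (Theorem 1). Polynomially many samples suffice (Theorem 3).
- In the realizable case, we prove convergence to zero target error under arbitrary label shift (Theorem 2). With a Laplace kernel, this covers all compact separated classes whose target components touch the source (Corollary 3).
- We determine how the choice of divergence enters, and show that the connectivity scale we need is optimal up to a constant (Sections 4.3 and 4.4).

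The results concern finite samples and discrete steps. They assume that the domain classifier is optimized exactly over bounded Lipschitz functions, which is a finite convex program. They do not cover the training of hidden layers.

## 2 Preliminaries

The learner has $n$ labeled source points $(x_i,y_i)_{i\in S}$ and $n$ unlabeled target points $(x_j)_{j\in T}$, with empirical distributions $\hat P_s,\hat P_t$. Labels lie in $\{1,\dots,k\}$. Each class makes up at least a fraction $\pi>0$ of the source sample. The target class proportions are arbitrary.

The points $x$ are frozen features, such as the output of a backbone or a kernel feature map. They lie in a set of diameter at most $1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Both domains share the encoder $z=Wx\in\mathbb R^m$. It is initialized at $W_0$ with $\|W_0\|\le1$, and we set $D=\max(1,\|W_0\|_F^2)\le m$.

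**$f$-divergences.** Let $\phi$ be continuous and strictly convex on $[0,\infty)$, differentiable on $(0,\infty)$, with $\phi(1)=0$. Its conjugate is $\phi^*(t)=\sup_{s\ge0}\{st-\phi(s)\}$. The divergence $D_\phi(P\|Q)$ is the supremum of $\mathbb E_Pu-\mathbb E_Q\phi^*(u)$ over critics $u$ (Nguyen et al., 2010).

We cap critics at $M=\phi'(2)$. For $t\le M$, let $\rho(t)$ be the maximizer $s$ in the definition of $\phi^*(t)$. It is nondecreasing and satisfies $\rho(\phi'(s))=s$.

*Table 1: Divergences covered by the analysis.*

| Divergence | $\phi(s)$ | $\rho(t)$ | $M$ |
|---|---|---|---|
| Kullback–Leibler (KL) | $s\log s$ | $e^{t-1}$ | $1+\log2$ |
| Jensen–Shannon (JS) | $s\log s-(s+1)\log\frac{1+s}2$ | $e^t/(2-e^t)$ | $\log\frac43$ |
| Pearson $\chi^2$ | $(s-1)^2$ | $(1+t/2)_+$ | $2$ |

## 3 Discrepancies and Target Error

### 3.1 The discrepancy as short-range transport

Give each sample point a *tag* $c$. For the per-category classifier of Acuna et al. (2021), the tag is the currently predicted label. For a global classifier, all tags are equal. Unless stated otherwise, our results hold for both.

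**Definition 1 (Lipschitz discrepancy).** For $L>0$, let

$$d_{s,t}(W)=\sup_u\ \frac1n\sum_{i\in S}u_{c_i}(z_i)-\frac1n\sum_{j\in T}\phi^*\big(u_{c_j}(z_j)\big),$$

where each $u_c:\mathbb R^m\to(-\infty,M]$ is $L$-Lipschitz.

This is the adversarial term of $f$-DAL, with the Lipschitz constraint standing for spectral normalization.

A *plan* is an array $\omega_{ij}\ge0$, supported on pairs $(i,j)\in S\times T$ with equal tags, such that $\sum_j\omega_{ij}\le1/n$ for all $i$. Put $s_j=n\sum_i\omega_{ij}$.

**Lemma 1 (range of the critic).** *The discrepancy $d_{s,t}(W)$ is the minimum over plans of*

$$L\sum_{i,j}\omega_{ij}|z_i-z_j|+\frac1n\sum_j\phi(s_j)+M\Big(1-\sum_{i,j}\omega_{ij}\Big).\tag{3.1}$$

*Every minimizer has the following properties.*

1. *If $\omega_{ij}>0$, then $s_j\le\rho(M-L|z_i-z_j|)\le2$.*
2. *Let $0<q\le1$. If at least $qn$ source points have the tag of $j$ and lie within distance $a$ of $z_j$, then $s_j\ge\rho(\phi'(q)-La)$.*

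The first property says that distant points barely interact, even when class proportions are mismatched. The second says that a target point near the source is always attracted, however many others are already there.

### 3.2 Assumptions and a certificate for the target error

We make two assumptions. Neither involves the learned representation.

**Assumption 1 (initial ideal joint risk).** There are a linear map $\Pi$ with $\|\Pi\|\le1$ and label codes $v_1,\dots,v_k$ at pairwise distance at least $\gamma\in(0,1]$. With $\xi(x,y)=|\Pi W_0x-v_y|$, their joint risk is

$$\lambda=\mathbb E_{\hat P_s}\xi+\mathbb E_{\hat P_t}\xi .$$

The theorems will require $\lambda$ to be small. The learner does not know $\Pi$, and the source need not determine it.

**Definition 2 (connectivity).** Write $A^r=\{x:\operatorname{dist}(x,A)\le r\}$, and let $0<b\le1$. A pair $(P,Q)$ is *$(r,b,\varepsilon)$-connected* if every Borel set $A$ with $P(A^c)<b$ and $Q(A^r\setminus A)<b$ satisfies $Q(A^r)\ge1-\varepsilon$.

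In words, no nearly empty gap of width $r$ cuts off more than $\varepsilon$ of the target from the source. The samples are $(r,1/n,0)$-connected whenever each target point is joined to a source point by a chain of target points with steps of length at most $r$.

**Assumption 2.** The pair $(\hat P_s,\hat P_t)$ is $(r,b,\varepsilon)$-connected, with $0<r\le\gamma/16$.

**Classifiers.** We treat two choices of head.

- **(M) Nearest mean.** The *anchors* are the source class means $\bar x_y$. The head predicts $\arg\min_y|z-W\bar x_y|$, and the source loss is $\hat R(W)=\mathbb E_{\hat P_s}|W(x-\bar x_y)|$. Set $q=\pi/2$.
- **(H) Large margin**, used when $\lambda=0$. The anchors are the source points. The head is refitted at each step to any classifier that outputs $y_i$ on the closed ball of radius $\gamma/4$ around each source feature $z_i$. The source loss is any margin loss that then vanishes together with its gradient, so $\hat R=0$. Set $q=1/n$.

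Let $\Delta_W(x)=\min_a|W(x-a)|$, where $a$ ranges over the anchors. Given an optimal plan, define the *energy*

$$\mathcal E(W)=\hat R(W)+\sum_{i,j}\omega_{ij}|z_i-z_j|.$$

It can be computed without target labels. The divergence enters our bounds through

$$\rho_{\rm near}=\rho(\phi'(q)-4Lr),\qquad\rho_{\rm far}=\rho(M-L\gamma/2),\qquad\theta=rb\rho_{\rm near}.$$

We assume $\theta>0$ throughout. Call $W$ *safe* if

$$\|W\|\le2\qquad\text{and}\qquad\|\Pi(W-W_0)\|_F\le\gamma/8 .$$

**Lemma 2 (certificate).** *Let $W$ be safe, $r\le\gamma/16$ and $\lambda\le\pi\gamma/16$.*

1. *Some affine classifier on $z$ has source error plus target error at most $4\lambda/\gamma$. If $\lambda=0$, it has the margin required in (H).*
2. *The head classifies correctly every sample point with $\xi\le\gamma/4$ and $\Delta_W\le\gamma/4$. For (M), this also holds outside the sample.*
3. *If $\mathcal E(W)<\theta$, then $s_j\ge\rho_{\rm near}$ whenever $\Delta_W(x_j)\le3r$. Moreover, $\hat P_s(\Delta_W>r)<b$ and $\hat P_t(r<\Delta_W\le3r)<b$.*
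4. *If $\mathcal E(W)<\theta$ and Assumption 2 holds, then $\hat P_t(\Delta_W>3r)\le\varepsilon$, and the error on the target sample is at most $\varepsilon+4\lambda/\gamma$.*

Safety cannot be checked from the data. It remains to show that training maintains it while reducing the energy.

## 4 Training Algorithm

### 4.1 What gradient descent preserves

We run gradient descent on $\hat R+d_{s,t}/L$, holding the tags fixed when differentiating. At step $t$ we compute the tags and any optimal plan, and form a list of weighted *edges*:

- each pair $(i,j)$ gives the vector $d_e=x_i-x_j$ with weight $w_e=\omega_{ij}$;
- for (M), each source point also gives $d_e=x_i-\bar x_{y_i}$ with weight $w_e=1/n$.

Then $\mathcal E(W_t)=\sum_ew_e|W_td_e|$. The update is

$$W_{t+1}=W_t-\eta_tG_t,\qquad G_t=\sum_{e:\,W_td_e\ne0}w_e\,\frac{W_td_e\,d_e^\top}{|W_td_e|}.\tag{4.1}$$

By Lemma 1, $G_t$ is the gradient of the objective wherever that gradient exists and no weighted edge has length zero. Edges of length zero receive the zero subgradient.

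**Lemma 3 (invariants).** *Let $V_t=\Pi(W_t-W_0)$ and $\Lambda_t=\sum_ew_e|\Pi W_0d_e|$. Then*

$$\begin{aligned}
\|W_{t+1}\|_F^2&\le\|W_t\|_F^2-2\eta_t\mathcal E(W_t)+4\eta_t^2,\\
\|W_{t+1}\|^2&\le\|W_t\|^2+4\eta_t^2,\\
\|V_{t+1}\|_F^2&\le\|V_t\|_F^2+2\eta_t\Lambda_t+4\eta_t^2 .
\end{aligned}$$

*If $W_t$ is safe, then $\Lambda_t\le6\lambda+\rho_{\rm far}$.*

The objective is nonconvex and jumps when tags change, but these inequalities hold regardless. The first forces the energy to be small most of the time. The second prevents the encoder from tearing a connected cluster apart. The third says that the ideal hypothesis drifts only to the extent that it disagrees across matched pairs.

### 4.2 Guarantees for the trained classifier

Our results hold under Assumption 1 and the condition

$$6\lambda+\rho_{\rm far}\le\frac{\gamma^2\theta}{400D}.\tag{4.2}$$

**Theorem 1 (target error).** *Use head (M), and suppose that Assumption 2 and (4.2) hold. Run (4.1) for*

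$$N=\Big\lceil\frac{4096D^2}{\gamma^2\theta^2}\Big\rceil\quad\text{steps of size}\quad\eta=\frac{2D}{\theta N}.$$

*Every iterate is safe. At least half of $W_0,\dots,W_{N-1}$ have energy below $\theta$. Each of these has error at most*

$$\varepsilon+4\lambda/\gamma$$

*on the target sample.*

By Lemma 2(1), the zero-one ideal joint risk of the learned representation is at most $4\lambda/\gamma$ throughout training. A good iterate can be selected by its energy alone. In the realizable case, no selection is needed.

**Theorem 2 (convergence under arbitrary label shift).** *Use head (M) or (H). Suppose that $\lambda=0$, that Assumption 2 holds with $\varepsilon=0$, and that (4.2) holds. Let $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\gamma^2/1024$. Then every iterate is safe, and*

$$\max_{j\in T}\Delta_{W_t}(x_j)\to0 .$$

*All but finitely many iterates classify every target point correctly.*

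With head (H), the objective consists of a margin loss and the discrepancy, with no further regularizer. The theorem is consistent with the lower bound of Zhao et al. (2019). Training aligns each class with its source counterpart and leaves the class proportions as they are, so the marginal discrepancy need not tend to zero.

In high dimension, a sample of polynomial size may contain no two points within distance $r$. Connectivity of the population is still enough.

**Theorem 3 (generalization bound).** *Let the samples be drawn i.i.d. from $P_s,P_t$ on $\mathbb R^p$, and let $(P_s,P_t)$ be $(r,2b,\varepsilon)$-connected with $r\le\gamma/16$. There is an absolute constant $C$ such that, if*

$$n\ge Cb^{-2}\big(kp^2\log(2k)+\log(1/\delta)\big),$$

*the following holds with probability at least $1-\delta$. Whenever the sample satisfies (4.2), at least half of the iterates in Theorem 1 have energy below $\theta$. Each of these has error under $P_t$ at most*

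$$\varepsilon+\frac4\gamma\,\mathbb E_{P_t}\xi .$$

### 4.3 On the choice of $f$-divergence

Condition (4.2) asks that attraction at distance $\gamma/2$ be much weaker than attraction at distance $4r$. For Pearson $\chi^2$, $\phi'(0)$ is finite, so attraction vanishes beyond a finite range.

**Corollary 1 (Pearson $\chi^2$).** *Use head (M) with $L=8/\gamma$, and let $r\le\pi\gamma/64$. Then $\rho_{\rm far}=0$, and (4.2) holds whenever*

$$\lambda\le\frac{\gamma^2rb\pi}{9600D}.$$

*If $\lambda=0$, then $\Pi W_t=\Pi W_0$ for all $t$ and all step sizes.*

Suppose, for example, that the data are $(r,b,b/c)$-connected for an expansion constant $c\le1$ at the value $b=9600D\lambda/(\gamma^2r\pi)$. The target error is then $O\big(D\lambda/(c\gamma^2r\pi)\big)$. Of the three terms in the classical bound only the ideal joint risk remains, and it is evaluated before training.

For KL and JS, attraction decays exponentially. Conservation is then approximate, but the full range $r\le\gamma/16$ is allowed.

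**Corollary 2 (KL and JS).** *Use either head, let $r\le\gamma/16$, and set*

$$L=\frac4\gamma\log\frac{3200D}{\gamma^2rbq}.$$

*Then $\theta\ge(\gamma rbq)^2/(6400D)$, and (4.2) holds whenever $\lambda\le\gamma^2\theta/(4800D)$.*

With a rich enough feature map, $\lambda=0$ follows from separation of the classes. This gives a guarantee for training in the setting of Wu et al. (2019).

**Corollary 3 (kernel encoders).** *Let the raw inputs of the $k$ classes lie in pairwise disjoint compact subsets of a Euclidean space. Suppose that every connected component of the target support meets the source support. Use the features of the kernel $\frac12e^{-|a-a'|}$, and let $W_0$ be the orthogonal projection onto the span of the sample.*

*There is $\gamma>0$, independent of $n$, with the following property. Train with head (H), KL or JS, the step sizes of Theorem 2, and the $L$ of Corollary 2 for $r=\gamma/16$ and $b=1/n$. With probability tending to one as $n\to\infty$, all but finitely many iterates have zero error under $P_t$.*

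### 4.4 Revisiting other critics

**Proposition 1 (limits).** *Each statement below holds on instances with $\lambda=0$. Statements 3 and 4 use head (M) and the step sizes of Theorem 2.*

1. *On $(\gamma,1/n,0)$-connected data, no algorithm guarantees expected target error below $1/2$.*
2. *For any $r>0$, on $(r,1/n,0)$-connected data, no algorithm that ignores the target sample guarantees expected target error below $1/2-\lceil1/r\rceil/n$.*
3. *For any $r>0$ and $L>1/\gamma$, training with total variation can remain at $W_0$ on $(r,1/n,0)$-connected data, with target error at least $1/2-\lceil1/r\rceil/n$.*
4. *Let $L<\phi'(2)-\phi'(1/2)$. There is a pure label shift on which the per-category classifier leaves a perfect encoder unchanged, while the global classifier drives it to zero. A global Wasserstein critic drives it to zero for every $L$.*

The first two statements show that the scale $r\le\gamma/16$ is optimal up to its constant, and that the guarantees are due to adaptation. The last two show why both halves of Lemma 1 matter. Total variation stops attracting once the source is matched, and the Wasserstein critic attracts at every distance.

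## 5 Related Work

**Theory.** The bounds of Ben-David et al. (2010), Zhang et al. (2019) and Acuna et al. (2021) concern a fixed hypothesis class. Wang and Mao (2024) correct and sharpen the $f$-divergence bounds. Applied after a learned encoder, all of these retain an unobservable term that depends on the encoder. We control that term along the training trajectory.

**Connectivity and label propagation.** The closest work is Wu et al. (2019), from whom we take the idea that a Lipschitz encoder cannot split a connected cluster. They propose relaxed divergences and assume that a suitable encoder has been found. Definition 2 is a form of the expansion assumption of Wei et al. (2021) and Cai et al. (2021). Those papers allow deep networks, but analyze global minimizers of consistency objectives and leave optimization aside. Gradient-based self-training has been analyzed for particular mixtures, starting from an accurate classifier (Chen et al., 2020; Frei et al., 2022). Gradual self-training requires an ordered sequence of intermediate domains (Kumar et al., 2020). We need neither initial target accuracy nor such a sequence. Under the hypotheses of Theorem 2, single-linkage clustering would also recover the labels. The point of that theorem is that adversarial training does so.

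**Variational $f$-divergences.** Formula (3.1) is an instance of the known duality between Lipschitz critics and infimal convolutions with transport costs (Farnia and Tse, 2018; Birrell et al., 2022). Fatras et al. (2021) use unbalanced transport for domain adaptation because it tolerates mismatched mass. Huang and Zhang (2023) prove convergence of a JS flow on distributions, where labels play no role. The expansions of squared norms in Lemma 3 are standard for subgradient methods (Shor, 1985), and the source loss in (M) is an unsquared center loss (Wen et al., 2016). The intuition that spare output coordinates measure distance from already fitted data also underlies random network distillation (Burda et al., 2019).

## 6 Conclusions

For linear and kernel encoders, a small ideal joint risk need only be assumed at initialization. Gradient descent against a Lipschitz $f$-divergence critic preserves it, and on connected data it finds the correct alignment under arbitrary label shift. Two questions remain open: whether the factor $D$ in (4.2) is necessary, and whether a similar invariant survives when hidden layers are trained.

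---

# Supplementary Material

## A Proofs

All differences $d$ between points or anchors have norm at most $1$. Hence a safe $W$ satisfies

$$|Wd|\ge|\Pi Wd|\ge|\Pi W_0d|-\gamma/8 .\tag{A.1}$$

We write $\xi_i=\xi(x_i,y_i)$ and $\ell_{ij}=|z_i-z_j|$.

### Proof of Lemma 1

Maximize the objective of Definition 1 over numbers $u_i,u_j$, subject to $u_i\le M$ for $i\in S$ and $u_i-u_j\le L\ell_{ij}$ for equally tagged pairs $(i,j)\in S\times T$.

Every admissible critic gives a feasible vector. Conversely, given a feasible vector, put

$$u_c(z)=\max\Big(-B,\ \max_{i\in S:\,c_i=c}\big(u_i-L|z-z_i|\big)\Big).$$

For large $B$ this is an admissible critic. It is at least $u_i$ at source points and at most $u_j$ at target points. Since $\phi^*$ is nondecreasing, the two suprema agree.

The finite problem is concave and strictly feasible, so strong duality holds. Attach multipliers $\omega_{ij}\ge0$ to the pair constraints. The Lagrangian is

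$$\sum_iu_i\Big(\frac1n-\sum_j\omega_{ij}\Big)+\frac1n\sum_j\big(s_ju_j-\phi^*(u_j)\big)+L\sum_{i,j}\omega_{ij}\ell_{ij}.$$

Its supremum over $u_i\le M$ and $u_j\in\mathbb R$ is infinite unless $\omega$ is a plan, and then it equals (3.1). The minimum is attained by compactness.

*Property 1.* If $\omega_{ij}>0$, decreasing it cannot lower (3.1). Thus $L\ell_{ij}+\phi'(s_j)-M\le0$. Apply $\rho$.

*Property 2.* Let $A$ be the given set of source points. At zero, $\phi'$ denotes the right derivative.

Suppose that some $i\in A$ has $\sum_{j'}\omega_{ij'}<1/n$. Increasing $\omega_{ij}$ cannot lower (3.1), so $\phi'(s_j)\ge M-La\ge\phi'(q)-La$.

Otherwise $A$ sends total mass at least $q$ to at most $n$ target points. Hence there are $i\in A$ and $j'$ with $\omega_{ij'}>0$ and $s_{j'}\ge q$. Moving mass from $(i,j')$ to $(i,j)$ cannot lower (3.1), so

$$La+\phi'(s_j)\ge L\ell_{ij'}+\phi'(s_{j'})\ge\phi'(q).$$

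In both cases, applying $\rho$ gives the claim. ∎

### Proof of Lemma 2

*Part 1.* Fix a sample point $x_*$ and put $o=\Pi(W-W_0)x_*$. Safety gives

$$|\Pi Wx-o-v_y|\le\xi(x,y)+\gamma/8 .$$

Consider the affine classifier $z\mapsto\arg\min_y|\Pi z-o-v_y|$. It outputs $y$ whenever $|\Pi z-o-v_y|<\gamma/2$. It is therefore correct when $\xi\le\gamma/4$, and Markov's inequality gives the error bound. If $\lambda=0$, it is also correct within distance $\gamma/4$ of each source feature.

*Part 2.* For (M), Jensen's inequality gives $|\Pi W_0\bar x_y-v_y|\le\lambda/\pi\le\gamma/16$. By (A.1), for $y'\ne y$,

$$|W(\bar x_y-\bar x_{y'})|\ge3\gamma/4.\tag{A.2}$$

Similarly, a point $(x,y)$ with $\xi\le\gamma/4$ has $|W(x-\bar x_{y'})|\ge9\gamma/16$. If $\Delta_W(x)\le\gamma/4$, its nearest mean is therefore that of class $y$.

For (H), (A.1) shows that sample features with different labels are at least $7\gamma/8$ apart. A sample feature within $\gamma/4$ of a source feature has the same label, and the head outputs that label.

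*Part 3.* We have $\ell_{ij}\ge\Delta_W(x_j)-\Delta_W(x_i)$ and $\mathbb E_{\hat P_s}\Delta_W\le\hat R(W)$. Since $\sum_j\omega_{ij}\le1/n$, it follows that

$$\mathcal E(W)\ge\frac1n\sum_js_j\Delta_W(x_j).\tag{A.3}$$

Let $\Delta_W(x_j)\le3r$.

For (M), $\rho_{\rm near}\le\pi/2$ gives $\hat R(W)<rb\pi/2$. So less than a fraction $b\pi/2$ of the source features lie farther than $r$ from their own class mean. In particular, $\hat P_s(\Delta_W>r)<b$. Also, at least $\pi n/2$ source features lie within $r$ of the mean nearest to $z_j$, hence within $4r$ of $z_j$. By (A.2) and $3r<3\gamma/8$, they share the tag of $j$.

For (H), $\Delta_W$ vanishes on the source. Some source feature lies within $3r<\gamma/4$ of $z_j$, and therefore shares its tag.

In both cases, Lemma 1 gives $s_j\ge\rho_{\rm near}$. Then (A.3) yields $r\rho_{\rm near}\hat P_t(r<\Delta_W\le3r)<\theta$, as required.

*Part 4.* Put $A=\{\Delta_W\le r\}$. Since $\|W\|\le2$, the function $\Delta_W$ is $2$-Lipschitz, so $A^r\subseteq\{\Delta_W\le3r\}$. By Part 3 and connectivity, $\hat P_t(\Delta_W>3r)\le\varepsilon$. By Part 2, every other misclassified target point has $\xi>\gamma/4$. These points have mass at most $4\lambda/\gamma$. ∎

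### Proof of Lemma 3

Drop the index $t$. The weights sum to at most $2$, so $\|G\|_F\le2$. Also $\langle G,W\rangle=\mathcal E(W)$. Expanding $\|W-\eta G\|_F^2$ gives the first inequality.

Next, $G=WK$ with $K=\sum_ew_ed_ed_e^\top/|Wd_e|\succeq0$. Therefore

$$(W-\eta G)(W-\eta G)^\top=WW^\top-2\eta WKW^\top+\eta^2GG^\top\preceq WW^\top+\eta^2GG^\top,$$

which gives the second inequality.

For the third, use $|\Pi Wd_e|\le|Wd_e|$ to obtain

$$\langle\Pi G,V\rangle=\sum_{e:\,Wd_e\ne0}w_e\,\frac{|\Pi Wd_e|^2-\langle\Pi Wd_e,\Pi W_0d_e\rangle}{|Wd_e|}\ge-\Lambda .$$

Now expand $\|V-\eta\Pi G\|_F^2$.

Finally, let $W$ be safe. We split $\Lambda$ into three contributions.

*Source-loss edges.* The quantity $|\Pi W_0(x_i-\bar x_{y_i})|$ is at most $\xi_i$ plus the average of $\xi$ over the source class $y_i$. These edges contribute at most $2\lambda$.

*Pairs with $\ell_{ij}\le\gamma/2$.* We claim that $|\Pi W_0(x_i-x_j)|\le2(\xi_i+\xi_j)$. This is immediate if the labels agree. If they differ, (A.1) gives

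$$\gamma-\xi_i-\xi_j\le|\Pi W_0(x_i-x_j)|\le5\gamma/8.$$

Hence $\xi_i+\xi_j\ge3\gamma/8$, and the claim follows. Since $\sum_j\omega_{ij}\le1/n$ and $s_j\le2$, these pairs contribute at most $2(\mathbb E_{\hat P_s}\xi+2\mathbb E_{\hat P_t}\xi)\le4\lambda$.

*Pairs with $\ell_{ij}>\gamma/2$.* By Lemma 1, any $j$ receiving mass along such a pair has $s_j\le\rho_{\rm far}$. Their total weight is thus at most $\rho_{\rm far}$, and each has $|\Pi W_0d_e|\le1$. ∎

### Proof of Theorem 1

The step size satisfies $N\eta=2D/\theta$ and $N\eta^2\le\gamma^2/1024$. By Lemma 3, $\|W_t\|^2\le1+1/256$ for all $t\le N$.

Suppose that $W_0,\dots,W_t$ are safe and $t<N$. Lemma 3 and (4.2) give

$$\|V_{t+1}\|_F^2\le\frac{4D}\theta(6\lambda+\rho_{\rm far})+\frac{\gamma^2}{256}\le\frac{\gamma^2}{100}+\frac{\gamma^2}{256}<\frac{\gamma^2}{64}.$$

By induction, every iterate is safe. Summing the first inequality of Lemma 3 gives

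$$\sum_t\eta_t\mathcal E(W_t)\le\frac12\Big(D+\frac{\gamma^2}{256}\Big)\le D.\tag{A.4}$$

Hence at most $D/(\eta\theta)=N/2$ iterates have energy at least $\theta$. Since $\theta\le\pi$, condition (4.2) implies $\lambda\le\pi\gamma/16$. Lemma 2(4) therefore applies to all the other iterates. ∎

### Proof of Theorem 2

We first show that $\Lambda_t=0$ if $W_t$ is safe and $\mathcal E(W_t)<\theta$. By Lemma 2 with $\varepsilon=0$, every target point then has $s_j\ge\rho_{\rm near}$. Condition (4.2) gives $\rho_{\rm near}>\rho_{\rm far}$. Features with different labels are at least $7\gamma/8$ apart, so Lemma 1 rules out any mass between them. Every remaining edge has $\Pi W_0d_e=0$, because $\lambda=0$.

Now suppose that $W_0,\dots,W_t$ are safe. By Lemma 2(1), the head in (H) exists at these steps. Inequality (A.4) holds for every initial segment of steps, so the steps with energy at least $\theta$ have total size at most $D/\theta$. Only these have $\Lambda>0$. Therefore

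$$\|V_{t+1}\|_F^2\le\frac{2D}\theta\rho_{\rm far}+\frac{\gamma^2}{256}<\frac{\gamma^2}{64}.$$

The operator norm is bounded as before, so all iterates are safe.

Fix $0<\theta'\le\theta$ and let $I=\{t:\mathcal E(W_t)\ge\theta'\}$. By (A.4), $\sum_{t\in I}\eta_t<\infty$. For $t\notin I$, all $s_j\ge\rho_{\rm near}$, so (A.3) gives

$$\max_j\Delta_{W_t}(x_j)\le n\theta'/\rho_{\rm near}.$$

For any $t$, let $t'\ge t$ be the first index outside $I$. It exists because $\sum_t\eta_t=\infty$. Then

$$\|W_t-W_{t'}\|\le2\sum_{l\in I,\ l\ge t}\eta_l\longrightarrow0\qquad(t\to\infty).$$

Since $\Delta_W(x_j)$ is $1$-Lipschitz in $W$, we obtain $\limsup_t\max_j\Delta_{W_t}(x_j)\le n\theta'/\rho_{\rm near}$. Let $\theta'\to0$ and apply Lemma 2(2). ∎

### Proof of Theorem 3

Each set $\{x:\Delta_W(x)\le a\}$ is a union of $k$ sublevel sets of quadratic polynomials on $\mathbb R^p$. Quadratic sublevel sets have VC dimension $O(p^2)$, so their $k$-fold unions have VC dimension $O(kp^2\log(2k))$ (Blumer et al., 1989).

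For a class of VC dimension $\nu$, a sample of size $O((\nu+\log(1/\delta))/b^2)$ estimates all probabilities within $b/2$, with probability at least $1-\delta/2$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). We work on this event for both domains. It is uniform over $W$ and over the class means.

The proof of safety and of (A.4) in Theorem 1 did not use connectivity. So at least half of the iterates are safe with energy below $\theta$. For each of them, Lemma 2(3) and uniform convergence give

$$P_s(\Delta_W>r)<2b,\qquad P_t(r<\Delta_W\le3r)<2b .$$

Apply population connectivity to $A=\{\Delta_W\le r\}$. As in Lemma 2(4), this gives $P_t(\Delta_W>3r)\le\varepsilon$. Lemma 2(2) and Markov's inequality under $P_t$ finish the proof. ∎

## B Particular Divergences and Examples

### Proof of Corollary 1

From Table 1,

$$\rho_{\rm far}=(2-L\gamma/4)_+=0,\qquad\rho_{\rm near}=(\pi/2-2Lr)_+\ge\pi/4.$$

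Thus $\theta\ge rb\pi/4$, which gives (4.2).

Let $\lambda=0$ and suppose that $\Pi W_t=\Pi W_0$. Features with different labels are at least $\gamma$ apart, so by Lemma 1 they exchange no mass. Every weighted edge then has $\Pi W_td_e=0$. Hence $\Pi G_t=0$, and the claim follows by induction. ∎

### Proof of Corollary 2

For KL, $\rho_{\rm far}=2e^{-L\gamma/2}$ and $\rho_{\rm near}=qe^{-4Lr}$. For JS, $e^t/2\le\rho(t)\le3e^t/2$ when $t\le M$, and $e^{\phi'(q)}=2q/(1+q)\ge q$. In both cases,

$$\rho_{\rm far}\le2\kappa^2,\qquad\rho_{\rm near}\ge q\kappa/2,\qquad\text{where }\kappa=e^{-L\gamma/4}=\frac{\gamma^2rbq}{3200D}.$$

It follows that $\theta\ge rbq\kappa/2=(\gamma rbq)^2/(6400D)$ and $\rho_{\rm far}\le\gamma^2\theta/(800D)$. The assumption on $\lambda$ bounds $6\lambda$ by the same quantity. ∎

### Proof of Corollary 3

The features of inputs $a,a'$ have squared distance $1-e^{-|a-a'|}\le1$. The Hilbert space of the kernel is a Sobolev space, and so contains all smooth compactly supported functions (Wendland, 2004, Chapter 10).

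Choose such functions $F_y$ equal to $1$ on class $y$ and $0$ on the other classes. Put $B^2=\max(2,\sum_y\|F_y\|^2)$, using the Hilbert norm, and let $\Pi x=(\langle F_y,x\rangle)_y/B$. Assumption 1 then holds with $\lambda=0$ and $\gamma=\sqrt2/B$. In particular, any two features at distance less than $\gamma$ have the same label.

Both feature supports are compact. With probability tending to one, each sample is therefore $r/3$-dense in its support. Within a connected component of the target support, any point is joined to a point of the source support by a chain with steps of length at most $r/3$. Replacing its points by nearby sample points shows that the samples are $(r,1/n,0)$-connected. Theorem 2 applies, with $m\le2n$.

Any $x$ in the target support lies within $r$ of a target sample point $x_j$, which has the same label. For all large $t$, every $W_tx_j$ lies within $\gamma/8$ of a source feature of its own class. Since $|W_t(x-x_j)|\le2r=\gamma/8$, the point $W_tx$ lies within $\gamma/4$ of that source feature. It is therefore classified correctly. ∎

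### Proof of Proposition 1

Take $n$ even and $W_0=I$. For statements 1–3, work in $\mathbb R^2$. Put half of the source at $e_1/2$ with label 1 and half at $-e_1/2$ with label 2. For $\sigma=\pm1$, let $\Pi_\sigma=(1,\sigma)/\sqrt2$. Every point below lies on the level line of $\Pi_\sigma$ through the source point of its class. Hence $\lambda=0$ and $\gamma=1/\sqrt2$.

*Statement 1.* Put half of the target at $\sigma e_2/2$ with label 1 and half at $-\sigma e_2/2$ with label 2. Each target point is at distance $\gamma$ from the source. The observed data do not depend on $\sigma$, but all target labels flip with it.

*Statement 2.* In the same construction, use $\lceil1/r\rceil$ target points per class to form a chain along the segment from $\pm e_1/2$ to $\pm\sigma e_2/2$. Leave the other target points at the far endpoints. The source does not depend on $\sigma$, while the labels of these endpoints flip. Averaging over $\sigma$ gives the bound.

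*Statement 3.* Take $\sigma=1$ and give every target point label 1. Put half of them at $e_1/2$. Use $\lceil1/r\rceil$ points for a chain from there to $(-1/10,3/5)$, and put the rest at this endpoint. The nearest-mean head misclassifies the endpoint.

For total variation, $\phi(s)=|s-1|/2$ and $M=1/2$. The duality in Lemma 1 does not use strict convexity, and (3.1) is at least

$$1+\sum_{i,j}\omega_{ij}(L\ell_{ij}-1).$$

Source class 2 is at distance at least $\gamma>1/L$ from every target point. This lower bound is therefore at least $1/2$, with equality only if all weighted edges have length zero. Matching source class 1 to the coincident target points attains $1/2$ in (3.1). Thus every optimal plan gives $G_0=0$, and training never moves.

*Statement 4.* Work in $\mathbb R$. Put half of the source at each of $\pm1/2$, with different labels, and the whole target at $1/2$. With per-category tags, all edges have length zero, so $G_t=0$.

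With a global classifier, $G_t=a_t\operatorname{sign}(W_t)$, where $a_t\le1/2$ is the mass sent by the class at $-1/2$. Suppose that $|W_t|\le1$. If $a_t<1/2$, optimality gives $\phi'(s_j)\ge M-L$ for every $j$. Hence

$$\frac12+a_t\ge\frac1n\sum_js_j\ge\rho(M-L)>\frac12 .$$

So $a_t$ is bounded below by a positive constant. Since $\eta_t\le1$, the bound $|W_t|\le1$ persists. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, we obtain $W_t\to0$.

For the Wasserstein critic, $d_{s,t}(W)=L|W|/2$. The same argument applies with $a_t=1/2$, for every $L$. ∎
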